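\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\negl}{\mathrm{negl}}

\title{Removing the velocity control from the three-dimensional\\ Boussinesq system with Navier boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montoya controlled the three-dimensional Boussinesq system with Navier--slip conditions by a heat source and a horizontal force. We study when the force can be removed from the system linearized at rest. In every smooth bounded domain, the heat source alone gives null controllability if the friction matrix is constant and avoids an explicit hyperplane, which contains the scalar matrices. For a smooth scalar friction depending only on the height, controllability fails in solids of revolution with a vertical axis. In every other domain it holds unless the friction agrees, on some interval, with a member of a family with at most five parameters. There is no exceptional friction in non-axisymmetric ellipsoids and rounded cylinders. In the controllable cases, small regular data of size $\varepsilon$ for the nonlinear system are driven to rest by a heat source of size $O(\varepsilon)$. In the axisymmetric scalar case, some data require a source of size at least $c\sqrt\varepsilon$.

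\medskip
\noindent\textbf{R\'esum\'e.} Nous \'etudions le syst\`eme de Boussinesq tridimensionnel, lin\'earis\'e au repos, avec conditions de Navier. Dans tout domaine born\'e r\'egulier, un seul contr\^ole thermique assure la contr\^olabilit\'e \`a z\'ero lorsque la matrice de frottement est constante et hors d'un hyperplan explicite. Les solides de r\'evolution d'axe vertical sont les seuls domaines o\`u elle \'echoue pour tous les frottements scalaires ne d\'ependant que de la hauteur.
\end{abstract}

\section{Introduction}

A heat source moves a Boussinesq fluid only through buoyancy, which is vertical. In the linearized equations it creates no vertical vorticity inside the fluid, so this part of the motion can be reached only through the wall. The purpose of this Note is to examine when a slip wall provides the missing coupling.

Let $\Omega\subset\R^3$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $n$. Let $\omega\subset\Omega$ be open and nonempty, and let $0<T\le1$. We set $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $Dy=\nabla y+\nabla y^t$. We consider
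\begin{equation}\label{nl}
\left\{\begin{array}{ll}
y_t-\nabla\cdot Dy+(y\cdot\nabla)y+\nabla p=\theta e_3,\quad\nabla\cdot y=0&\text{in }Q,\\
\theta_t-\Delta\theta+y\cdot\nabla\theta=v1_\omega&\text{in }Q,\\
y\cdot n=0,\quad(Dy\,n+Ay+g(y))_{tg}=0,\quad\partial_n\theta=0&\text{on }\Sigma,\\
y(0)=y_0,\quad\theta(0)=\theta_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
and its linearization at rest,
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
y_t-\nabla\cdot Dy+\nabla p=\theta e_3+h_1,\quad\nabla\cdot y=0&\text{in }Q,\\
\theta_t-\Delta\theta=v1_\omega+h_2&\text{in }Q,\\
y\cdot n=0,\quad(Dy\,n+Ay-h_3)_{tg}=0,\quad\partial_n\theta=0&\text{on }\Sigma,\\
y(0)=y_0,\quad\theta(0)=\theta_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $tg$ denotes the tangential part, the friction matrix $A\in C^\infty(\Gamma;\R^{3\times3})$ is independent of time, and $g\in C^2(\R^3;\R^3)$ satisfies $g(0)=0$, $g'(0)=0$. A wall law $f(y)$ with $f(0)=0$ corresponds to $A=f'(0)$. The sources $h_i$ are zero until Section~3. The only control is the scalar function $v$.

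Local controllability under nonlinear Navier conditions was established by Guerrero \cite{G}. The reduction of the number of controls was carried out for Dirichlet conditions in \cite{FGIP,CG,C}, and for the Navier--Stokes system with Navier conditions in \cite{GM}. Montoya \cite{Mo} then controlled the Boussinesq system with Navier conditions by $v$ alone in dimension two, and by $v$ and a horizontal force in dimension three. Hern\'andez-Santamar\'ia \cite{HS} recently obtained the cost $e^{C/T}$ for Dirichlet conditions, again with two scalar controls in dimension three.

For the Stokes system with one scalar control, approximate controllability in cylinders was studied in \cite{LZ,DF}. Lions and Zuazua \cite{LZ} proved it for Dirichlet conditions and generic cross sections, and disproved it for the disc. Coron and Lissy \cite{CL} controlled the Navier--Stokes system locally with one component, and global results are now available \cite{LLWZ,HLZZ}. These three works concern no-slip walls and obtain the missing directions from the convective term. They do not control the linearization at rest, and the controls of \cite{HLZZ} are bounded by a fractional power of the data. We know of no earlier null controllability result for \eqref{lin}.

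After reversing time, the adjoint of \eqref{lin} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\varphi_t-\Delta\varphi+\nabla\pi=0,\quad\nabla\cdot\varphi=0,\quad\psi_t-\Delta\psi=\varphi_3&\text{in }Q,\\
\varphi\cdot n=0,\quad(D\varphi\,n+A^t\varphi)_{tg}=0,\quad\partial_n\psi=0&\text{on }\Sigma.
\end{array}\right.
\end{equation}
Let $H$ be the space of divergence-free $L^2$ fields tangent to $\Gamma$, let $W=H\cap H^1(\Omega)^3$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. We call $(\Omega,A)$ \emph{observable} if, for every $\omega$, there is $C$ such that
\begin{equation}\label{obs}
\|(\varphi,\psi)(T)\|\le e^{C/T^3}\|\psi\|_{L^2(\omega\times(0,T))}
\end{equation}
for all $T\in(0,1]$ and all solutions of \eqref{adj} with data in $H\times L^2(\Omega)$. By duality, \eqref{lin} is then null controllable with cost $e^{C/T^3}$. In dimension three, the estimate of \cite[Theorem~1.1]{Mo} also has a horizontal component of $\varphi$ on its right-hand side.

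A \emph{sloping loop} is a connected component $\gamma$ of a horizontal section of $\Gamma$ on which $0<|n_3|<1$. Every domain has sloping loops: by Sard's theorem, it suffices to take a regular level of $x_3|_\Gamma$ slightly below its maximum. A \emph{band} is a thin neighbourhood of such a loop in $\Gamma$ made of sloping loops. On a band we write
\[
n=\cos\beta\,\nu+\sin\beta\,e_3,\qquad\xi=e_3\times\nu,\qquad m=-\sin\beta\,\nu+\cos\beta\,e_3,
\]
where $\nu$ is a horizontal unit vector and $0<|\beta|<\pi/2$. Thus $(\xi,m)$ is an orthonormal tangent frame. With $dl$ the arc length, set
\[
I_\gamma(A)=\oint_\gamma(\xi\cdot Am)\cot\beta\,dl .
\]
Our first result holds in every domain.

\begin{theorem}\label{t1}
If $I_\gamma(A)\ne0$ for some sloping loop $\gamma$, then $(\Omega,A)$ is observable. In particular, for every $\Omega$, this is so for all constant matrices outside a hyperplane, and for $Ay=\kappa y+\mu\,e_3\times y$ whenever $\kappa\in\R$ and $\mu\ne0$.
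\end{theorem}

Any friction matrix can therefore be made observable by a symmetric perturbation $\chi(\xi\otimes m+m\otimes\xi)$ of arbitrarily small size and support. On the other hand, $I_\gamma$ vanishes on scalar matrices, and then the shape of $\Omega$ matters. We call $\Omega$ \emph{axisymmetric} if it is invariant under all rotations about some vertical line.

\begin{theorem}\label{t2}
Let $A=\kappa(x_3)\mathrm{Id}$ with $\kappa\in C^\infty(\R)$.
\begin{enumerate}
\item[(i)] If $\Omega$ is axisymmetric, then for every $\kappa$ system \eqref{lin} is neither null nor approximately controllable, even with $\omega=\Omega$.
\item[(ii)] If $\Omega$ is not axisymmetric, there are an open interval $I$ and a linear space $\mathcal S\subset C^\infty(I)^2$ of dimension at most $6$, depending only on $\Omega$, such that $(\Omega,A)$ is observable unless $\kappa=a/c$ on an open subinterval of $I$ for some $(c,a)\in\mathcal S$. In particular, for any smooth $\kappa_0$, it is observable for $\kappa=\kappa_0+p$ and almost every polynomial $p$ of degree at most $5$.
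\item[(iii)] Suppose that $\Omega$ is not axisymmetric, and that it is an ellipsoid or has a band on which $n_3$ depends only on $x_3$. Then $(\Omega,A)$ is observable for every $\kappa$, constants included.
\end{enumerate}
\end{theorem}

Part (i) is the swirl obstruction of \cite{LZ}, transferred to slip walls. Part (ii) shows that no other shape obstructs controllability for all $\kappa$. Part (iii) covers non-axisymmetric containers with a spherical dome or cavity, and non-axisymmetric vertical cylinders whose edges are rounded with a fixed profile. The rounding matters: with sharp edges and $\kappa=0$, every planar Stokes mode of the cross section is invisible.

The last result translates this alternative to the nonlinear system. Solutions are taken in the class $X_T$ of Section~3, where they are unique.

\begin{theorem}\label{t3}
\begin{enumerate}
\item[(i)] Let $(\Omega,A)$ be observable. For every $\omega$ and $T$ there are $\delta,C>0$ with the following property. If $y_0\in H^2(\Omega)^3\cap W$ satisfies the boundary condition in \eqref{nl} and $\varepsilon:=\|y_0\|_{H^2}+\|\theta_0\|_{H^1}\le\delta$, then some $v$ with $\|v\|_{L^2}\le C\varepsilon$ drives \eqref{nl} to zero at time $T$.
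\item[(ii)] Let $\Omega$ be axisymmetric and $A=\kappa(x_3)\mathrm{Id}$. There are $y^*\in C_c^\infty(\Omega)^3\cap W$ and $c>0$ such that, for small $\varepsilon>0$, any control driving \eqref{nl} from $(\varepsilon y^*,0)$ to zero at time $T$ satisfies $\|v\|_{L^2}\ge c\sqrt\varepsilon$, even with $\omega=\Omega$.
\end{enumerate}
\end{theorem}

Part (i) covers all the targets $(0,\overline p,\overline\theta)$ of \cite{Mo}, where $\nabla\overline p=\overline\theta e_3$ and $\overline\theta$ solves the Neumann heat equation. Indeed, $\partial_1\overline\theta=\partial_2\overline\theta=0$, so the Neumann condition gives $\nabla\overline\theta=0$ near a sloping loop. By analyticity $\overline\theta$ is constant, and subtracting it from $\theta$ changes only the pressure.

Theorems~\ref{t1} and~\ref{t2} are proved in Section~2, and Theorem~\ref{t3} in Section~3.

\section{An observability inequality without velocity terms}

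The main point is that, on a band, the Navier conditions allow us to recover all derivatives of $\varphi$ from those of $\varphi_3$ (Lemma~\ref{wall}). This elimination is in the spirit of the algebraic method of \cite{CL}, but it takes place on the wall. It loses derivatives, and Lemma~\ref{bdry} shows that any finite loss is harmless.

We use three classical facts. First, \eqref{lin} and \eqref{adj} generate holomorphic semigroups on $H\times L^2(\Omega)$, by Korn's inequality.

Second, a divergence-free solution of $-\Delta\varphi+\nabla\pi=F$ with the Navier conditions satisfies $\|\varphi\|_{H^{k+2}}\le C_k(\|F\|_{H^k}+\|\varphi\|)$; a nonzero tangential stress adds its $H^{k+1/2}(\Gamma)$ norm to the right-hand side \cite{ADN,BdV}. The rescaled local form of this estimate, on $\Omega_r=\Omega\cap B(x,r)$ with $r$ small, is
\begin{equation}\label{loc}
\sum_{j\le k+2}r^j\|\nabla^j\varphi\|_{L^2(\Omega_r)}\le C_k\sum_{j\le k}r^{j+2}\|\nabla^jF\|_{L^2(\Omega_{2r})}+C_k\sum_{j\le1}r^j\|\nabla^j\varphi\|_{L^2(\Omega_{2r})}.
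\end{equation}
It requires the boundary conditions only in $B(x,2r)$. The pressure has been removed by Ne\v cas' inequality.

Third, let $\eta$ be smooth and without critical points near a compact set $K$, and let $\rho=e^{\lambda\eta}$ with $\lambda$ large. For smooth $u$ supported in $K$ and $s\ge s_0$,
\begin{equation}\label{car}
s^{3/2}\|e^{s\rho}u\|+s^{1/2}\|e^{s\rho}\nabla u\|\le C\|e^{s\rho}\Delta u\|.
\end{equation}
See \cite[Chapter~8]{Ho} or \cite[Section~3]{LL}. The constants depend only on bounds for $\rho$ and on its sub-ellipticity constant, so they are uniform in a $C^4$ neighbourhood of $\rho$.

\medskip\noindent\textbf{Reduction to a stationary problem.}
In the rest of this section, functions depend on a parameter $M$ that tends to $+\infty$ along a sequence. Each scalar component takes values in a finite-dimensional Euclidean space, which may depend on $M$ and carries a linear map $\T$ of norm at most $M$. Constants, balls and bands are independent of $M$.

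A number is \emph{negligible}, written $\negl$, if it is $O(e^{-M^\alpha})$ for every $\alpha<3/4$. A function is negligible on a set if all its Sobolev norms there are negligible. It is \emph{tempered} if each of its Sobolev norms on $\Omega$ is bounded by a power of $M$. By interpolation, a tempered function is negligible on a ball, or on $\Omega$, as soon as its $L^2$ norm there is.

A \emph{quasi-solution} is a smooth pair $(\varphi,\psi)$, bounded in $L^2(\Omega)$, which satisfies the boundary conditions of \eqref{adj} and
\begin{gather}
\T\varphi-\Delta\varphi+\nabla\pi=F,\qquad\nabla\cdot\varphi=0,\label{qs}\\
\T\psi-\Delta\psi=\varphi_3+F_0,\label{qh}
\end{gather}
with $F$ and $F_0$ negligible on $\Omega$. It is tempered by elliptic regularity.

\begin{lemma}\label{red}
Suppose that every quasi-solution for which $\psi$ is negligible on some ball is negligible on $\Omega$. Then $(\Omega,A)$ is observable.
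\end{lemma}

\begin{proof}
Let $U=(\varphi,\psi)$ solve \eqref{adj} with $\|U(0)\|=1$, and put $\mathcal O=\|\psi\|_{L^2(\omega\times(0,T))}$. For a small fixed $c_0$, the function $U$ is holomorphic and uniformly bounded in the disc $|t-T|\le3c_0T$. Let $c_1=c_0/e$. We claim that, for small $T$ independent of $U$,
\begin{equation}\label{one}
\mathcal O\ge e^{-T^{-3}}\qquad\text{or}\qquad\|U(T)\|\le e^{-c_1T^{-3}/2}.
\end{equation}

Suppose that both fail along a sequence $T\to0$. On the segment $[T-c_0T,T]$ we have $\|\psi_t\|\le C/T$, hence $\|\psi(t)\|^2_{L^2(\omega)}\le C\mathcal O/T$. The two-constants theorem in the disc slit along this segment gives
\[
\|\psi(t)\|_{L^2(\omega)}\le Ce^{-\vartheta T^{-3}}\qquad(|t-T|\le2c_0T),
\]
with an absolute constant $\vartheta>0$. We may assume $c_0<\vartheta$. Set $M=T^{-4}$, so that $T^{-3}=M^{3/4}$, and set $J=\lfloor c_1T^{-3}\rfloor$ and $U_j=M^{-j}\partial_t^jU(T)$. Cauchy's inequalities give
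\[
\|U_j\|\le Ce^{-j},\qquad\|\psi_j\|_{L^2(\omega)}\le Ce^{-j-\vartheta T^{-3}}\qquad(j\le2J).
\]
Define $\T(a_0,\dots,a_J)=M(a_1,\dots,a_J,0)$. The vector $(U_0,\dots,U_J)$ solves \eqref{qs}--\eqref{qh} with error $(0,\dots,0,-MU_{J+1})$. By elliptic regularity, the $H^{2k}$ norm of this error is $O(M^{k+1}e^{-J})$. Divide the vector by its $L^2$ norm, which is at least $e^{-c_1T^{-3}/2}$. We obtain a quasi-solution of norm one whose second component is negligible on a ball of $\omega$. This contradiction proves \eqref{one}.

We conclude by Miller's telescoping argument \cite{Mi}. Put $p(T)=e^{-2T^{-3}}$ and define $r<1$ by $2r^{-3}=2+c_1/2$. For small $T$, \eqref{one} implies that every solution satisfies
\[
p(T)\|U(t+T)\|\le T\|\psi\|_{L^2(\omega\times(t,t+T))}+p(rT)\|U(t)\|.
\]
Summing this over the intervals $(r^{j+1}T,r^jT)$ gives $p((1-r)T)\|U(T)\|\le T\mathcal O$. This is \eqref{obs} for small $T$, and the semigroup bound gives the remaining $T\le1$.
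\end{proof}

\noindent\textbf{Propagation of smallness.}
Let $P=\Delta(\Delta-\T)$, $d=\operatorname{dist}(\cdot,\Gamma)$ and $|u|_k=\sum_{j\le k}|\nabla^ju|$. We call $u$ \emph{faint} if it is tempered, $Pu$ is negligible on $\Omega$, and each component of $u$ is negligible on some ball. For a solution of \eqref{qs}, $P\varphi=\nabla(\nabla\cdot F)-\Delta F$ is negligible.

Apply \eqref{car} to $u$ and to $\Delta u$, and absorb $\T\Delta u$. For large $M$ this gives
\begin{equation}\label{car2}
\|e^{s\rho}|u|_1\|\le C\|e^{s\rho}Pu\|\qquad\text{if }sM^{-2/3}\to\infty.
\end{equation}
Given $\alpha\in(2/3,3/4)$, choose $\epsilon>0$ with $\alpha(1+2\epsilon)<3/4$, and put
\[
\tau=M^\alpha,\qquad\ell=\tau^{-1-\epsilon},\qquad s=\tau^{1+2\epsilon}.
\]
A negligible number remains negligible after multiplication by $e^{Cs}$. As in \cite{CG}, we shall absorb boundary terms by regularity estimates.

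\begin{lemma}\label{int}
If $u$ is faint and $\rho\in C^\infty(\overline\Omega)$, then
\begin{equation}\label{layer}
\|e^{\tau\rho}u\|_{L^2(d>\ell)}\le Ce^{-c\tau^\epsilon}\|e^{\tau\rho}|u|_3\|_{L^2(d<\ell)}+\negl.
\end{equation}
Moreover, $u$ is negligible on every ball $B\Subset\Omega$. If also $\|u\|_{H^4}\le CM^2\|u\|+\negl$, then $u$ is negligible on $\Omega$.
\end{lemma}

\begin{proof}
Consider a component that is negligible on a ball $B_0$. By \cite[Lemma~1.1]{FI}, there is a smooth $\eta$, positive in $\Omega$ and zero on $\Gamma$, whose critical points in $\overline\Omega$ lie in a ball $B_1\Subset B_0$. In particular $\eta$ is comparable to $d$. Take a cut-off $\chi$ that vanishes on $B_1\cup\{d<1/s\}$, equals one outside $B_0\cup\{d<2/s\}$, and satisfies $|\nabla^j\chi|\le C_js^j$. Apply \eqref{car2} to $\chi u$ with the exponent
\[
s\bigl(e^{\lambda\eta}-1+(\tau/s)\rho\bigr).
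\]
We have $|[P,\chi]u|\le Cs^4|u|_3$, and the contribution of $B_0$ is negligible. The exponent is at most $\tau\rho+C$ on $\{d<2/s\}$ and at least $\tau\rho+c\tau^\epsilon$ on $\{d>\ell\}$. This proves \eqref{layer}.

For $\rho=\eta$ the right-hand side of \eqref{layer} is bounded. Hence $\|u\|_{L^2(B)}=O(e^{-cM^\alpha})$ for every admissible $\alpha$, which is the second claim.

Under the last hypothesis, interpolation gives $\|u\|_{H^1}\le CM^{1/2}\|u\|+\negl$. We also have $\|u\|^2_{L^2(d<\ell)}\le C\ell\|u\|\|u\|_{H^1}$ and $\ell M^{1/2}\to0$. Together with \eqref{layer} for $\rho=0$, this yields $\|u\|\le o(1)\|u\|+\negl$.
\end{proof}

A \emph{patch} is either a band, whose \emph{fibres} are its loops, or a neighbourhood of a point in $\Gamma$, whose fibres are its points. We shrink patches freely, so that coefficients are smooth up to their edges. Fix a function $u$ on $\overline\Omega$. For a function $X$ on the patch, we write $X\simeq0$ if for every $k$ there are $C$ and $k'$ such that
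\[
\sup_{\mathcal F}|X|_k\le CM^{k'}\sup_{\mathcal F}|u|_{k'}+\negl\qquad\text{uniformly over the fibres }\mathcal F.
\]
Here $|X|_k$ involves tangential derivatives, whereas $|u|_{k'}$ involves all derivatives. This relation is preserved by tangential differentiation, by multiplication by fixed smooth functions, and by $\T$. On a band it is also preserved by integration along the loops and by evaluation on a transversal arc. If $X$ is defined in $\overline\Omega$ near the patch, we write $X\cong0$ when the traces of $X$ and of all its partial derivatives are $\simeq0$.

\begin{lemma}\label{bdry}
Let $\varphi$ be a tempered solution of \eqref{qs}, with $F$ negligible, that satisfies the Navier conditions of \eqref{adj} on a patch. Let $u=L\varphi$, where $L$ is a fixed differential operator of order at most one with smooth coefficients. If $u$ is faint and $\varphi\cong0$ on the patch, then $\varphi$ is faint.
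\end{lemma}

\begin{proof}
Let $x_0$ be an interior point of the patch. Put $\rho_0=(e_3\cdot(x-x_0))^2$ for a band and $\rho_0=|x-x_0|^2$ otherwise. Extend $\rho_0$ constantly along the normals to a collar over the patch. There $\eta=-d-\rho_0$ has no critical point, and for small $\delta$ the sets $K=\{\eta\ge-4\delta\}$ and $K'=\{\eta\ge-2\delta\}$ are compact. Choose $\rho\in C^\infty(\overline\Omega)$ equal to $e^{\lambda\eta}-e^{-\lambda\delta}$ on $K$ and negative elsewhere. It is constant on each fibre in $K$. Outside $K'$ we have $\rho\le-c$, so there the product of $e^{\tau\rho}$ with any tempered function is $O(\tau^{-\infty})$. Set
\[
N=1+\|e^{\tau\rho}|\varphi|_1\|.
\]

\emph{Step 1.} At points of $K'$, iterate \eqref{loc} with source $F-\T\varphi$ on balls of radius comparable to $1/\tau$. On these balls $\tau\rho$ has bounded oscillation, and $M\le\tau^2$. Sobolev's inequality then gives
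\begin{equation}\label{reg}
e^{\tau\rho}|\varphi|_k\le C_k\tau^{k+2}N,\qquad e^{\tau\rho}|u|_k\le C_k\tau^{k+3}N\qquad\text{on }\overline\Omega.
\end{equation}

\emph{Step 2.} By \eqref{layer} and \eqref{reg}, $\|e^{\tau\rho}u\|_{L^2(d>\ell)}=O(\tau^{-\infty})N$. For $x\in\Gamma$, the ball $B_x=B(x-3\ell n,\ell)$ lies in $\{d>\ell\}$. Expand $u$ at $x$ to order $k-1$, and use the equivalence of norms on polynomials of that degree. For $j<k$ we get
\[
e^{\tau\rho(x)}\ell^j|\nabla^ju(x)|\le C_k\ell^{-3/2}\|e^{\tau\rho}u\|_{L^2(B_x)}+C_k(\ell\tau)^k\tau^3N.
\]
Since $\ell\tau=\tau^{-\epsilon}$ and $k$ is arbitrary, $e^{\tau\rho}|u|_j=O(\tau^{-\infty})N$ on $\Gamma$ for every $j$.

\emph{Step 3.} Because $\varphi\cong0$ and $\rho$ is constant on the fibres, the same bound holds for $e^{\tau\rho}|\varphi|_j$ on $\Gamma$. Taylor's formula of arbitrarily high order and \eqref{reg} extend it to $\{d\le2\ell\}$.

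\emph{Step 4.} Take $\chi$ supported in $K\cap\{d\ge\ell\}$, equal to one on $K'\cap\{d\ge2\ell\}$, with $|\nabla^j\chi|\le C_j\ell^{-j}$. Apply \eqref{car2} to $\chi\varphi$ with parameter $\tau$. Both $[P,\chi]\varphi$ and $(1-\chi)\varphi$ vanish in the interior of $K'\cap\{d\ge2\ell\}$. Step~3 therefore gives $N\le1+O(\tau^{-\infty})N$, so $N$ is bounded. On a ball where $\rho\ge c>0$, the $L^2$ norm of $\varphi$ is thus $O(e^{-cM^\alpha})$. This ball is independent of $\alpha$, which proves the lemma.
\end{proof}

\noindent\textbf{Identities on the wall.}
A band has coordinates $(\sigma,z)\in\mathbb S^1\times I$ with $z=x_3$. It is also a graph over a plane annulus, and we write $\nabla'$, $\Delta'$ for the gradient and Laplacian of functions on the band in the coordinates $(x_1,x_2)$. Let $S$ be the differential of $n$ and $\Hc=\operatorname{tr}S$. For functions $c,a,b$ of $z$, put
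\[
\E(c,a,b)=\Delta'\bigl(2\Hc n_3c+n_3^2c'-n_3a\bigr)-\nabla'\cdot(b\nabla'z).
\]

\begin{lemma}\label{wall}
Let $\varphi$ be a tempered solution of \eqref{qs}, with $F$ negligible, that satisfies the Navier conditions of \eqref{adj} on a band. Take $u=\varphi_3$ and $c=\varphi\cdot\xi/(\sin\beta\cos\beta)$. Then:
\begin{enumerate}
\item[(a)] $\partial_\xi c+(\xi\cdot Am)\cot\beta\;c\simeq0$.
\item[(b)] If $c\simeq0$, then $\varphi\cong0$.
\item[(c)] If $A=\kappa(z)\mathrm{Id}$, then $c$ is $\simeq$ to a function of $z$, again denoted by $c$, and $\E(c,\kappa c,b)\simeq0$ for some function $b$ of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the points near the band as $x+r\nu(x)$ with $r\le0$, and extend $\nu$ and $\xi$ independently of $r$. Let $\Psi=\int_0^r\varphi\cdot\xi\,dr'$. The field $\varphi-\varphi_3e_3-e_3\times\nabla\Psi$ is horizontal and orthogonal to $\xi$, so it has the form $f\nu$. Incompressibility and tangency give
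\[
\partial_rf+(\nabla\cdot\nu)f=-\partial_3\varphi_3,\qquad f|_{r=0}=-\varphi_3\tan\beta.
\]
Hence $f\cong0$, and $\varphi\cong e_3\times\nabla\Psi$.

On the band, $\Psi=0$ and $\nabla\Psi=wn$ with $w=cn_3$. Consequently
\[
\partial_n\nabla\Psi=\Psi_{nn}n+(\partial_\xi w)\xi+(\partial_mw)m,\qquad\Delta\Psi=\Psi_{nn}+\Hc w,
\]
and therefore
\[
\varphi\simeq w\cos\beta\,\xi,\qquad\partial_n\varphi\simeq(\Psi_{nn}\cos\beta-\sin\beta\,\partial_mw)\xi-(\partial_\xi w)\nu.
\]
Since $\varphi$ is tangent, the stress condition reads $(\partial_n\varphi-S\varphi+A^t\varphi)_{tg}=0$. Note also that $\partial_Yn_3=\cos\beta\,(m\cdot SY)$ for tangent vectors $Y$. The $m$ component of the stress condition is thus
\[
n_3\partial_\xi w-w\partial_\xi n_3+w\cos\beta\,(\xi\cdot Am)\simeq0,
\]
which is (a). Its $\xi$ component is $\Psi_{nn}\simeq\tan\beta\,\partial_mw+(\xi\cdot S\xi-\xi\cdot A\xi)w$. Put $Z=(\Delta-\T)\Psi$. As $\T\Psi$ vanishes on the band, we obtain
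\begin{equation}\label{Z}
Z\simeq(2\Hc-\xi\cdot A\xi)\,n_3c+\frac{n_3^2}{\cos\beta}\,\partial_mc .
\end{equation}

Next, \eqref{qs} gives $\nabla\pi\cong e_3\times\nabla Z$. Hence $\partial_3\pi\cong0$, and then $e_3\times\nabla\partial_3Z\cong0$. In particular $\partial_\xi\partial_3Z\simeq0$, so $\partial_3Z\simeq b(z)$ for some $b$. It follows that
\begin{equation}\label{pi}
\nabla\pi\simeq\nabla'\pi\simeq e_3\times(\nabla'Z-b\nabla'z).
\end{equation}
For scalar friction, (a) gives $c\simeq c(\sigma_0,\cdot)$ for any fixed $\sigma_0$. Since $\partial_mz=\cos\beta$, the plane curl of \eqref{pi}, combined with \eqref{Z}, gives (c).

Finally, suppose $c\simeq0$. Then $w$, $\Psi_{nn}$, $Z$, $\varphi$ and $\partial_n\varphi$ are all $\simeq0$. The circulation of $\nabla'\pi$ around a loop is zero, so \eqref{pi} gives $b\oint|\nabla'z|\,dl\simeq0$. Thus $b\simeq0$ and $\nabla\pi\simeq0$. The equations $\Delta\pi=\nabla\cdot F$ and $\Delta\varphi=\T\varphi+\nabla\pi-F$ now give all higher normal derivatives by induction. This proves (b).
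\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Consider a quasi-solution with $\psi$ negligible on a ball. By \eqref{qh}, $\varphi_3$ is faint. For any $A$, it suffices to prove that $\varphi$ is faint. Indeed, elliptic regularity gives $\|\varphi\|_{H^4}\le CM^2\|\varphi\|+\negl$, so $\varphi$ is then negligible on $\Omega$ by Lemma~\ref{int}. It follows from \eqref{qh} that $\psi$ is faint and satisfies the same $H^4$ bound. Hence $\psi$ is negligible too, and Lemma~\ref{red} applies.

If $I_\gamma(A)\ne0$, the periodic equation in Lemma~\ref{wall}(a) has monodromy $e^{-I_\gamma(A)}\ne1$ on $\gamma$, and its monodromy differs from $1$ on nearby loops. Variation of constants gives $c\simeq0$ on a band. By Lemmas~\ref{wall}(b) and~\ref{bdry}, $\varphi$ is faint.

For $Ay=\kappa y+\mu\,e_3\times y$ we have $\xi\cdot Am=-\mu\sin\beta$, so $I_\gamma(A)=-\mu\oint_\gamma\cos\beta\,dl\ne0$. In particular, $I_\gamma$ is a nonzero linear form on constant matrices.
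\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For (i), place the origin on the axis and let $O(2)$ act on the horizontal variables. The average
\[
\Pi\varphi(x)=\int_{O(2)}(\det R)\,R^{-1}\varphi(Rx)\,dR
\]
is the orthogonal projection onto the \emph{swirls}, that is, the rotation-invariant fields parallel to $e_3\times x$. It commutes with the Stokes operator, which is self-adjoint with compact resolvent. So the swirls have a basis of eigenfunctions $\varphi^*$. If $\lambda$ is the eigenvalue of one of them, then $\varphi_3^*=0$ implies $(y(T),\varphi^*)=e^{-\lambda T}(y_0,\varphi^*)$ in \eqref{lin}, for every $v$. This proves (i).

Now let $\Omega$ be non-axisymmetric. As in the preceding proof, we take a quasi-solution with $\varphi_3$ faint and must show that $\varphi$ is faint. By Lemmas~\ref{bdry} and~\ref{wall}, it is enough to have $c\simeq0$ on some band. Every domain falls under at least one of the next three cases.

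\smallskip
\emph{Case 1: $n_3$ is not constant on some sloping loop.} Put $X=(c,c',c'',a,a',b)$. Then
\[
\E(c,a,b)=|\nabla'z|^2\,(n_3^2c'''-n_3a''-b')+\text{a linear form in }X.
\]
On a thin band, choose three values of $\sigma$ at which $n_3$ takes three distinct values for each $z\in I$. Inverting a Vandermonde matrix, we see that $\E=0$ is equivalent to a system
\begin{equation}\label{ode}
X'=B(z)X,\qquad L_\sigma(z)X=0\quad(\sigma\in\mathbb S^1).
\end{equation}
The matrix $B$ and the linear forms $L_\sigma$ are smooth and depend only on $\Gamma$. Let $\mathcal S$ consist of the components $(c,a)$ of the real solutions of $X'=BX$. Its dimension is at most $6$.

By Lemma~\ref{wall}(c), our quasi-solution, with $a=\kappa c$, satisfies \eqref{ode} with $\simeq$ in place of $=$. Consider the forms $L_\sigma$, the form $X\mapsto a-\kappa c$, and all their iterates under $L\mapsto L'+LB$. Each of them satisfies $LX\simeq0$. Let $\mathcal V(z)$ be their span. On a subinterval where its dimension is maximal, finitely many of these forms give a smooth basis of $\mathcal V$. There, the annihilator of $\mathcal V$ is invariant under the flow of $X'=BX$.

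If the form $X\mapsto c$ belongs to $\mathcal V(z)$ throughout this subinterval, then $c\simeq0$ and we are done. Otherwise, a vector of the annihilator with $c\ne0$ generates an exact real solution of
\begin{equation}\label{exc}
\E(c,\kappa c,b)=0,\qquad c\ne0,
\end{equation}
on a smaller band. In that case $\kappa=a/c$ on an interval, with $(c,a)\in\mathcal S$.

For each rational $z\in I$, the elements of $\mathcal S$ with $c(z)=1$ depend on at most five parameters. The Taylor polynomials of degree $5$ of $a/c-\kappa_0$ at $z$ therefore form a null subset of $\R^6$. This proves (ii) in Case~1. In the other two cases we shall be able to take $\mathcal S=\{0\}$.

\smallskip
\emph{Case 2: $n_3$ depends only on $z$ on a band with a non-circular loop.} Since $\nabla'z=-\cot\beta\,\nu$, there is a function $r$ of $z$, zero on this loop, with $\nabla'r=\nu$. The loops project onto parallel curves with curvature $k=\nabla'\cdot\nu=k_0/(1+rk_0)$, where $k_0$ is a nonconstant function of arc length on the loop $r=0$. We have
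\[
\Hc=k\cos\beta+\partial_r\cos\beta,\qquad\partial_rk=-k^2,\qquad\Delta'=\partial_r^2+k\partial_r+\partial_\xi^2.
\]
With $\zeta(r)=c\sin2\beta$, Lemma~\ref{wall}(c) becomes
\begin{equation}\label{par}
\zeta\,(\partial_\xi^2k+k^3)-\zeta'k^2+\zeta_1k+\zeta_2\simeq0
\end{equation}
for some functions $\zeta_1,\zeta_2$ of $r$.

The functions $1,k,k^2$ are independent on each loop. Suppose that $\partial_\xi^2k+k^3$ lies in their span for all small $r$. On an arc where $k_0'\ne0$, integration gives $(\partial_\xi k)^2=p_r(k)$, with $p_r$ a polynomial of degree exactly four. But $\partial_\xi k=k_0'/(1+rk_0)^3$, so
\[
p_r(k)=(1-rk)^6\,p_0\Bigl(\frac{k}{1-rk}\Bigr).
\]
The coefficient of $k^6$ on the right is $r^6p_0(-1/r)$, which is nonzero for small $r\ne0$. This is a contradiction. Hence the four functions in \eqref{par} are independent on some loop. Their Gram matrix is invertible on nearby loops, so $\zeta\simeq0$ and $c\simeq0$ on a smaller band.

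\smallskip
\emph{Case 3: $n_3$ depends only on $z$ on a band with circular loops.} Their projections are parallel circles, so the band is a surface of revolution. Place the origin on its axis. Choose a smooth solid torus of revolution $\Omega'\subset\Omega$ whose boundary contains a smaller band. By Lemma~\ref{int}, $\varphi_3$ is faint in $\Omega'$.

In $\Omega'$, the field $\widetilde\varphi=\varphi-\Pi\varphi$ solves \eqref{qs} with source $F-\Pi F$ and satisfies the Navier conditions on the band. Moreover $\widetilde\varphi_3=\varphi_3$. Its coefficient $c$ has mean zero on each loop, so Lemma~\ref{wall}(a) gives $c\simeq0$. Lemmas~\ref{wall}(b) and~\ref{bdry}, applied in $\Omega'$, show that $\widetilde\varphi$ is negligible on a ball.

Return to $\Omega$, put $Y=e_3\times x$, and take
\[
u=\bigl(\varphi_3,\ x\cdot\varphi,\ (Y\cdot\nabla)\varphi-e_3\times\varphi\bigr).
\]
This expression vanishes on swirls, so $u$ is negligible on a ball. The operator $Y\cdot\nabla$ commutes with $P$, and $P(x\cdot\varphi)=x\cdot P\varphi$ because $\nabla\cdot\varphi=0$. Thus $u$ is faint. Since $\Omega$ is not axisymmetric, $Y\cdot n\ne0$ near some point of $\Gamma$. There $(e_3,x,n)$ is a basis and $\varphi\cdot n=0$, so $\varphi\simeq0$ relative to $u$, with points as fibres. As $Y$ is transversal to $\Gamma$, the last entry of $u$ gives $\varphi\cong0$ by induction. By Lemma~\ref{bdry}, $\varphi$ is faint.

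\smallskip
\emph{Ellipsoids.} It remains to exclude \eqref{exc} on a non-axisymmetric ellipsoid $x\cdot Ex=1$, with $E$ symmetric and positive definite. Put $V=Ex$ and $G=V\cdot V$. Then
\[
n_3=V_3G^{-1/2},\qquad\Hc n_3=V_3\,(G\operatorname{tr}E-V\cdot EV)\,G^{-2},\qquad\nabla'=\nabla-V_3^{-1}V\partial_3.
\]
On a loop of fixed height $z$, it follows that
\[
G^4\E=-12\,c(z)\,V_3\,(V\cdot EV)\,(\nabla'G\cdot\nabla'G)+GR_1+G^{3/2}R_2,
\]
where $R_1,R_2$ are polynomials in $x$ and $1/V_3$. If $\E=0$, isolate the last term and square. The resulting identity extends to the complexified ellipse, with all dot products bilinear. Thus $c(z)=0$ as soon as the curve $\mathcal C=\{x\in\mathbb C^3:x\cdot Ex=1,\ G=0\}$ has a point of height $z$ at which
\begin{equation}\label{good}
V_3\ne0,\qquad V\cdot EV\ne0,\qquad\nabla'G\cdot\nabla'G\ne0.
\end{equation}

The only quadratic forms vanishing on the projective conic $V\cdot V=0$ are the multiples of $V\cdot V$. Since $E$ is not scalar, $x\mapsto[V]$ makes $\mathcal C$ a double cover of this conic minus finitely many points, and the first two conditions in \eqref{good} fail at only finitely many points.

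Suppose that $e\cdot x$ is constant on an open part of $\mathcal C$, with $e\in\mathbb C^3\setminus\{0\}$. Then $(E^{-1}e\cdot V)^2$ is a linear combination of $V\cdot E^{-1}V$ and $V\cdot V$. This combination has rank one, so $E$ has a double eigenvalue and $e$ is a complex multiple of the real axis of revolution. This is impossible for $e=e_3$ and for $e=e_1\pm ie_2$.

Consequently $dx_1^2+dx_2^2\ne0$ on the tangent to $\mathcal C$, except at finitely many points. Where the first two conditions in \eqref{good} hold, $\nabla'G\ne0$, since otherwise $EV$ would be parallel to $V$. As $\nabla'G$ is orthogonal to $(dx_1,dx_2)$, all of \eqref{good} holds outside a finite subset of $\mathcal C$. On the remaining points, the nonconstant algebraic function $x_3$ omits only finitely many values. Hence $c\equiv0$, which excludes \eqref{exc}.
\end{proof}

\section{Local controllability with the heat source alone}

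Let $X_T$ be the space of pairs $U=(y,\theta)$ such that
\begin{align*}
y&\in C([0,T];H^2(\Omega)^3)\cap C^1([0,T];H)\cap H^1(0,T;W),\\
\theta&\in C([0,T];H^1(\Omega))\cap H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)).
\end{align*}
Let $Y_T$ be the space of triples $h=(h_1,h_2,h_3)$ with $h_2\in L^2(Q)$ and
\begin{align*}
h_1&\in C([0,T];L^2(\Omega)^3)\cap H^1(0,T;L^2(\Omega)^3),\\
h_3&\in C([0,T];H^{1/2}(\Gamma)^3)\cap H^1(0,T;L^2(\Gamma)^3).
\end{align*}
Both carry the sum of the listed norms. For a state $U_0=(y_0,\theta_0)$ we write $|U_0|=\|y_0\|_{H^2}+\|\theta_0\|_{H^1}$.

\begin{lemma}\label{wp}
Suppose that $y_0\in H^2(\Omega)^3\cap W$ satisfies the boundary condition in \eqref{nl} and that $\delta=|U_0|+\|v\|_{L^2}$ is small. Then \eqref{nl} has a unique solution $U\in X_T$, and
\[
\|U\|_{X_T}\le C\delta,\qquad|U(T)-U^{\rm lin}(T)|\le C\delta^2/T,
\]
where $U^{\rm lin}$ solves \eqref{lin} with the same $U_0$ and $v$ and with $h=0$. The smallness threshold and $C$ are independent of $T\le1$.
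\end{lemma}

\begin{proof}
If $(Dy_0\,n+Ay_0-h_3(0))_{tg}=0$, the solution of \eqref{lin} satisfies
\begin{equation}\label{le}
\|U\|_{X_T}\le C(|U_0|+\|v\|_{L^2}+\|h\|_{Y_T}).
\end{equation}
For $\theta$ this is maximal regularity. Compatibility gives $y_t(0)\in H$, so the energy estimate for the time-differentiated system bounds $y_t$ in $C([0,T];H)\cap L^2(0,T;W)$. Stationary regularity then bounds $y$ in $C([0,T];H^2)$.

Put $\mathcal N(U)=-((y\cdot\nabla)y,\,y\cdot\nabla\theta,\,g(y))$. The embeddings $H^2\subset L^\infty\cap W^{1,6}$, the trace theorem and $g'(0)=0$ give, on the unit ball of $X_T$,
\[
\|\mathcal N(U)-\mathcal N(\widetilde U)\|_{Y_T}\le C(\|U\|_{X_T}+\|\widetilde U\|_{X_T})\|U-\widetilde U\|_{X_T}.
\]
Existence follows by contraction on the set of $U$ with $U(0)=U_0$ and $\|U\|_{X_T}\le C\delta$. Velocities in $X_T$ are bounded, so the energy estimate for a difference gives uniqueness.

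By solving a stationary problem, choose $y^\sharp\in W$ with $(Dy^\sharp n+Ay^\sharp+g(y_0))_{tg}=0$ and $\|y^\sharp\|_{H^2}\le C\delta^2$. Then $U-U^{\rm lin}$ is the difference of two solutions of \eqref{lin} starting from $(y^\sharp,0)$ with $v=0$, one with $h=\mathcal N(U)$ and one with $h=0$. The first is $O(\delta^2)$ by \eqref{le}. The second is $O(\delta^2/T)$ at time $T$, since the semigroup is holomorphic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
For (i) we use the time-iteration form of the source term method \cite{LTT}, as in \cite{HS}. Split $(0,T)$ into consecutive intervals of lengths $T_j=(1-r)r^jT$, where $r^{-3}=3/2$. On each of them, apply to \eqref{nl} the linear null control of the current state. Let $\varepsilon_j$ be the size of that state. By \eqref{obs} and Lemma~\ref{wp},
\[
\|v_j\|_{L^2}\le K_j\varepsilon_j,\qquad\varepsilon_{j+1}\le K_j\varepsilon_j^2,\qquad K_j=e^{C/T_j^3},
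\]
as long as $K_j\varepsilon_j$ is small. Since $K_{j+1}=K_j^{3/2}$, the numbers $\delta_j=K_j^2\varepsilon_j$ satisfy $\delta_{j+1}\le\delta_j^2$. If $\delta_0$ is small, the construction continues indefinitely, $\varepsilon_j\to0$, and $\|v\|_{L^2}\le2\delta_0=2K_0^2\varepsilon$. Lemma~\ref{wp} on $(0,T)$ shows that the resulting solution belongs to $X_T$. By continuity, it vanishes at time $T$.

For (ii), let $y^*$ be a nonzero smooth swirl with compact support. Choose a swirl eigenfunction $\varphi^*$, with eigenvalue $\lambda$, such that $(y^*,\varphi^*)\ne0$. Testing \eqref{nl} with $\varphi^*$ gives
\[
\frac{d}{dt}(y,\varphi^*)+\lambda(y,\varphi^*)=-\int_\Omega((y\cdot\nabla)y)\cdot\varphi^*-\int_\Gamma g(y)\cdot\varphi^*.
\]
We may assume that $\|v\|_{L^2}$ is small. If $y(T)=0$, Lemma~\ref{wp} then yields $\varepsilon\le C(\varepsilon+\|v\|_{L^2})^2$, which proves the bound.
\end{proof}

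\noindent\textbf{Some open problems.}
Theorem~\ref{t2} does not decide whether a given constant $\kappa$ can be exceptional in a non-axisymmetric domain outside the classes in (iii). By \eqref{exc}, the wall of such a domain would satisfy, on some band, a prescribed mean curvature equation
\[
(2\Hc-\kappa)\,n_3\,c(x_3)+n_3^2\,c'(x_3)=b_0(x_3)+q(x_1,x_2),\qquad c\ne0,\quad\Delta q=0.
\]
We expect that no such domain is uncontrollable, but we have not proved this.

We do not claim that the exponent $3$ in \eqref{obs} is optimal, and we have not proved an upper bound matching Theorem~\ref{t3}(ii). Finally, Lemma~\ref{red} uses analyticity in time, so the time-dependent matrices $A(x,t)$ allowed in the Carleman estimate of \cite{Mo} would require another argument.

\end{document}
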